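# COMMUNICATION COST OF SOLVABILITY VERIFICATION WITH A CONSTANT RESIDUAL GAP OVER MULTI-AGENT NETWORKS

Claude

*Autonomous unpublished manuscript*

This paper studies how many bits agents holding column blocks of $A$ must exchange to learn whether $Ax=b$ is solvable. The matrix has $m$ rows and nonzero singular values in $[1/\kappa,1]$, we have $\|b\|\le1$, and the least squares residual is either zero or at least a fixed $\varepsilon\in(0,1)$. For large $m$ and $\kappa\ge C_\varepsilon\log^4m$, we prove that two agents with at least $m/2$ columns each need $\Omega(m\min\{\kappa,m\}/\log^5m)$ bits. The bound covers every randomized interactive algorithm, even if $b$ is public and the verdict is only slightly better than a guess. Standard algorithms match it up to logarithmic factors. For $n$ such agents on any connected network, the same order multiplied by $n$ is the optimal sum of the link budgets. Some restriction on $\kappa$ is necessary: for fixed $\kappa$, two agents can verify solvability with $o(m)$ bits, although computing a solution takes $\Omega(m)$ bits.

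*Keywords:* multi-agent network, linear algebraic equation, solvability verification, communication complexity, condition number

*Classification:* 15A06, 68Q11, 15B52

## 1. INTRODUCTION

Large linear algebraic equations are often stored in pieces, and many distributed solvers have been designed for them (see [13, 16, 20]). Zeng and Cao [26] considered agents that know columns of $A$, and required them also to find out whether $Ax=b$ has an exact solution. In their algorithm, neighbors continuously exchange $m$-dimensional signals, and the verdict is read from the limit of the residual. The verdict is a single bit. It is therefore natural to ask whether it can be obtained much more cheaply than a solution, particularly when unsolvable equations are promised to be far from solvable.

The available lower bounds are of three kinds. The first kind gives the optimal dependence on the condition number for restricted algorithms, which obey a linear span rule [2, 25] or see the data only through matrix–vector products [5, 7, 18]. The second kind counts bits, but concerns exact arithmetic without control of the condition number [19, 21, 22], or requires a solution vector as output [6, 8]. The quadratic bound of [6] is moreover for one-way communication. The third kind covers decision problems with a constant gap, such as the vector in subspace problem [11, 17, 23]. Those bounds are below $m$. We know of no earlier bound for constant-gap verification that exceeds the cost of sending one vector by a factor growing polynomially with $\kappa$.

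This paper determines the cost of verification, up to logarithmic factors, for all condition numbers above a polylogarithmic threshold. Its contributions are as follows.

1) For fixed $\varepsilon<1$, large $m$ and $\kappa\ge C_\varepsilon\log^4m$, two agents with at least $m/2$ columns each need $\Omega(m\min\{\kappa,m\}/\log^5m)$ bits. Thus, below roughly the cost of a full Chebyshev iteration, they cannot even tell a vector in $\mathrm{range}(A)$ from one almost orthogonal to it. The messages are unrestricted, and $m$ need not be large compared with $\kappa$.

2) The bound applies to every network cut with at least $m/2$ columns on each side, and it is attained on each link of a spanning tree up to logarithmic factors. In contrast, for fixed $\kappa$ we show that verification is polynomially cheaper than solving.

3) The proof rests on an inequality saying that a short conversation reveals almost nothing about the large minors of a product of two random unitary matrices. We combine it with a cascade of lossless systems and an input distribution that remains tractable when one steady state is revealed.

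Section 2 collects preliminaries. Section 3 formulates the problem and relates it to the gain of a cascade. Section 4 gives the algorithms, and Section 5 proves the lower bound. Examples and conclusions follow in Sections 6 and 7.

## 2. MATHEMATICAL PRELIMINARIES

We write $\|\cdot\|$ for the Euclidean and spectral norms, $\|\cdot\|_F$ for the Frobenius norm, $\|\cdot\|_*$ for the trace norm, and $(\cdot)^*$ for the conjugate transpose. Logarithms are natural. The constant $C$ is absolute, $C_\varepsilon$ depends only on $\varepsilon$, and both may change between occurrences.

The unitary group is $\mathbb U(d)$, and its uniform distribution is called Haar. The matrix of $j\times j$ minors of $X$ is $\Lambda^jX$. It is the restriction of $X^{\otimes j}$ to antisymmetric tensors, so $\Lambda^j(XY)=\Lambda^jX\,\Lambda^jY$. We denote by $\zeta_s$ one coordinate of a uniform unit vector in $\mathbb C^s$. Its density on the unit disc is
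$$\varrho_s(z)=\tfrac{s-1}{\pi}(1-|z|^2)^{s-2}.$$

A *protocol of cost $c$* is a measurable two-agent algorithm that may use random numbers and exchanges at most $c$ bits, including the verdict. Once the random numbers are fixed, it partitions the inputs into at most $2^c$ product sets, each with a constant verdict. Its *acceptance function* $\mathcal P$ gives the probability of the verdict "solvable" on each input.

We use standard facts on Schur functions [14]. A partition $\lambda$ with at most $d$ rows labels an irreducible polynomial representation $\pi_\lambda$, with character $s_\lambda$ and dimension
$$s_\lambda(I_d)=\prod_{(i,j)\in\lambda}\frac{d+j-i}{\mathrm{hook}(i,j)}.\tag{1}$$
The entries of the $\pi_\lambda$ with $|\lambda|=k$ span the homogeneous polynomials of degree $k$ in the entries of a matrix. For Haar $W\in\mathbb U(d)$, entries of different $\pi_\lambda(W)$ are orthogonal, and
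$$\mathbb E|\mathrm{tr}(Z\pi_\lambda(W))|^2=\|Z\|_F^2/s_\lambda(I_d).\tag{2}$$
Let $[a,j]$ be the hook with $j\ge1$ boxes in its first column and $a$ further boxes in its first row. Then
$$\mathrm{tr}X^k=\sum_{a+j=k}(-1)^{j-1}s_{[a,j]}(X),\qquad s_{[a,j]}(X)=\sum_{t=0}^a(-1)^th_{a-t}(X)\,\mathrm{tr}\Lambda^{j+t}X.\tag{3}$$
Here the complete symmetric function $h_a(X)$ is a convex combination of products $\prod_i\mathrm{tr}X^{l_i}$ with $\sum_il_i=a$.

Finally, let $G$ be a standard complex Gaussian vector and $\mathcal L$ a linear map. Gaussian concentration [12] gives
$$(\mathbb E\|\mathcal LG\|^\rho)^{1/\rho}\le\|\mathcal L\|_F+C\sqrt\rho\,\|\mathcal L\|,\qquad\rho\ge2.\tag{4}$$

## 3. PROBLEM FORMULATION

### 3.1. Distributed solvability verification

Let $\mathcal G$ be a connected undirected graph of $n\ge2$ agents. As in [26], agent $i$ knows $A_i\in\mathbb R^{m\times q_i}$ and $b_i\in\mathbb R^m$, and
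$$A=[A_1,\dots,A_n],\qquad b=\sum_ib_i,\qquad \mathrm{res}(A,b)=\min_x\|Ax-b\|.$$
Fix $\kappa\ge2$ and $\varepsilon\in(0,1)$. An input is *admissible* if

- the nonzero singular values of $A$ lie in $[1/\kappa,1]$;
- $\|b\|\le1$ and $\|b_i\|\le1$ for all $i$;
- either $\mathrm{res}(A,b)=0$ or $\mathrm{res}(A,b)\ge\varepsilon$.

On every admissible input, the agents must all announce the correct alternative with probability at least $2/3$.

The agents know $\mathcal G$ and the parameters, share random numbers, and have unlimited computing power. Whether and in which direction a link is used at a given step is determined by the shared random numbers and the earlier bits on that link, so silence carries no information. The *budget* of a link is the largest number of bits it ever carries. By truncation, we may assume that the budgets are also respected on inadmissible inputs.

**Remark 3.1.** A lower bound of order $m\kappa$ cannot come from placing $m/\kappa$ hard equations of size $\kappa$ in public diagonal blocks. If $b$ is public, the agents can sample a constant number of blocks according to their shares of $\|b\|^2$, and examine these with about $\kappa^2$ bits. Our instances instead have only polylogarithmically many stages, each of almost full dimension.

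### 3.2. Problem transformation

Regard a unitary matrix as a lossless system with $r'$ ports and $N$ states:
$$W=\begin{bmatrix}W_{11}&W_{12}\\W_{21}&D\end{bmatrix}\in\mathbb U(r'+N),\qquad T(W)=W_{11}+W_{12}(I-D)^{-1}W_{21}.$$
Suppose that $I-D$ is invertible. For each input $\xi$, the equation
$$W(\xi,\psi)=(\xi',\psi)\tag{5}$$
has a unique solution, with *steady state* $\psi=(I-D)^{-1}W_{21}\xi$ and output $\xi'=T(W)\xi$. Taking norms in (5) shows that the *gain* $T(W)$ is unitary.

For $K\ge1$, call $W$ *$K$-regular* if $\|(I-D)^{-1}\|\le K$. Put $R=(I-D)^{-1}$. Since $W_{21}W_{21}^*=I-DD^*$, we have $RW_{21}W_{21}^*R^*=R+R^*-I$. A $K$-regular system therefore satisfies
$$\|\psi\|^2\le2K\|\xi\|^2.\tag{6}$$

In the *cascade problem*, agent 1 knows $U_1,\dots,U_\ell\in\mathbb U(r'+N)$ and unit vectors $u,v\in\mathbb C^{r'}$. Agent 2 knows $V_1,\dots,V_\ell\in\mathbb U(r'+N)$. We put
$$W_i=V_iU_i,\qquad \mathbf T=T(W_\ell)\cdots T(W_1),\qquad\phi=v^*\mathbf Tu.$$

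**Lemma 3.2.** Let $m'=4+4\ell(r'+N)$. Given $K$ and $\varepsilon$, the agents can form real matrices $A_1,A_2$, each with $m'$ rows and at most $m'/2$ columns, without communication. For a fixed coordinate vector $b$, the following hold whenever all $W_i$ are $K$-regular.

1) $A=[A_1,A_2]$ has full column rank and singular values in $[(C_\varepsilon K\ell)^{-1},1]$.

2) If $\phi=0$, then $\mathrm{res}(A,b)=0$. If $|\phi|\ge1/8$, then $\mathrm{res}(A,b)\ge\varepsilon$.

*Proof.* Let $\beta^2=448K\ell/(1-\varepsilon^2)$. Let $z$ consist of complex scalars $\alpha,\omega$ and vectors $\xi_i\in\mathbb C^{r'}$, $\psi_i\in\mathbb C^N$, $t_i\in\mathbb C^{r'+N}$ for $1\le i\le\ell$. Write $\xi_0=\alpha u$. Define $Bz$ to have the components
$$t_i-U_i(\xi_{i-1},\psi_i),\qquad(\xi_i,\psi_i)-V_it_i,\qquad\omega/\beta-v^*\xi_\ell.$$
Agent 2 knows the middle group of rows, and agent 1 knows the others. Let $A$ be the real form of $B^*/2$, and let $b$ be the coordinate vector of $\mathrm{Re}\,\omega$. Passing to the real form preserves the set of singular values and the residual.

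1) The map $B$ is a difference of two contractions, so $\|A\|\le1$. It remains to solve $Bz=e$ with $\|z\|\le C_\varepsilon K\ell$ for every unit vector $e$. Set $\alpha=0$. Eliminating $t_i$ gives
$$(\xi_i,\psi_i)=W_i(\xi_{i-1},\psi_i)+e_i,\qquad\sum_i\|e_i\|^2\le2.$$
If $\xi_{i-1}=0$, the solution satisfies $\|\psi_i\|\le K\|e_i\|$ and
$$\|\xi_i\|^2\le(\|\psi_i\|+\|e_i\|)^2-\|\psi_i\|^2\le3K\|e_i\|^2.$$
In general, superposition and (6) give
$$\|\xi_i\|\le\|\xi_{i-1}\|+\sqrt{3K}\|e_i\|,\qquad\|\psi_i\|\le\sqrt{2K}\|\xi_{i-1}\|+K\|e_i\|.$$
Hence $\|\xi_i\|^2\le6K\ell$ and $\sum_i\|\psi_i\|^2\le28K^2\ell^2$. The remaining equations give $\sum_i\|t_i\|^2\le CK^2\ell^2$ and $|\omega|\le\beta(1+\sqrt{6K\ell})$, as required.

2) The surjective map $B$ has one more column than rows. Its kernel is spanned by the vector $z$ with $\alpha=1$, for which $\omega=\beta\phi$. By (6), the other components have total squared norm at most $7K\ell$. Both claims follow from $\mathrm{res}(A,b)=|\omega|/\|z\|$. □

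## 4. DISTRIBUTED ALGORITHM

This section gives the upper bounds. Fix a rooted spanning tree. In a *network sum*, each agent rounds a local vector to a common grid, partial sums travel to the root, and the total is broadcast. Suppose that the magnitudes and the inverse accuracy are polynomial in $nm\kappa$. Then each coordinate costs $O(\log(nm\kappa))$ bits per tree link.

Let $M=AA^{\mathrm T}=\sum_iA_iA_i^{\mathrm T}$, and let $\Pi$ be the orthogonal projector onto $\ker M$. Then $\mathrm{res}(A,b)=\|\Pi b\|$. Put
$$z_0=\frac{\kappa^2+1}{\kappa^2-1},\qquad X=z_0I-\frac{2M}{1-\kappa^{-2}}.$$
Let $P_t$ be the first Chebyshev polynomial with $P_t(z_0)\ge8/\varepsilon^2$. Its degree is $t=O(\kappa\log(2/\varepsilon))$. On $\mathrm{range}(A)$, the spectrum of $X$ lies in $[-1,1]$, and so
$$\|P_t(X)/P_t(z_0)-\Pi\|\le\varepsilon^2/8.\tag{7}$$

**Theorem 4.1.** Fix $\varepsilon\in(0,1)$. Solvability of admissible inputs can be verified using only the tree links, with a budget on each of

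1) $O(m\min\{\kappa,m\}\log(nm\kappa))$ bits;

2) $O(m^{1-1/(t+1)}\log(nm))$ bits, if $\kappa$ is also fixed.

*Proof.* 1) The agents run
$$y_0=b,\qquad y_1=Xy_0,\qquad y_{j+1}=2Xy_j-y_{j-1},$$
with one network sum per step. They compare $\|y_t\|/P_t(z_0)$ with $\varepsilon/2$, which is correct by (7). The iterates have norm $O(\varepsilon^{-2})$. A rounding error is propagated by a Chebyshev polynomial of the first or second kind in $X$, whose norm is at most $(t+1)P_t(z_0)$. Polynomial accuracy therefore suffices.

If $\kappa>m$, the agents instead sum $b$ and $M$ to accuracy $\varepsilon/(100\kappa^2)$. By the Davis–Kahan theorem, the spectral projector for the eigenvalues below $1/(2\kappa^2)$ is then within $\varepsilon/10$ of $\Pi$.

2) Let $S_0,\dots,S_t$ be shared $s\times m$ matrices with independent uniform entries $\pm s^{-1/2}$, where $s\le m$. The agents compute
$$y_0=S_0^{\mathrm T}S_0b,\qquad y_j=S_j^{\mathrm T}S_jMy_{j-1},$$
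and the scalars $b^{\mathrm T}y_j$, using network sums of dimension at most $s$.

For fixed $w$, the vector $S_j^{\mathrm T}S_jw$ has mean $w$, covariance at most $(2/s)\|w\|^2I$, and expected squared norm at most $(2m/s)\|w\|^2$. Since $\|M\|\le1$, induction gives
$$\mathbb E\,b^{\mathrm T}y_j=b^{\mathrm T}M^jb,\qquad\mathrm{Var}(b^{\mathrm T}y_j)\le\frac{2(t+1)}s\Big(\frac{2m}s\Big)^t.$$
Take $s$ to be a sufficiently large constant multiple of $m^{1-1/(t+1)}$, and use part 1) if this exceeds $m$. A fixed linear combination of the scalars estimates $b^{\mathrm T}P_t(X)b/P_t(z_0)$ within $\varepsilon^2/8$ with probability at least $2/3$. By (7), comparing the estimate with $\varepsilon^2/2$ gives the verdict. Since $t$ is fixed and $\|S_j\|^2\le m$, polynomial accuracy again suffices. □

**Remark 4.2.** Part 1) is standard. Part 2) combines sign sketches [1] with the idea of Raz [17] of transmitting a weakly correlated vector. No such saving is possible for computing a solution. Let $A_1=I$, $A_2=0$, and let $b=b_2$ be a random unit vector. A given output of agent 1 is within $1/2$ of $b$ with probability $e^{-\Omega(m)}$, so $\Omega(m)$ bits are necessary. Lower bounds for solving thus do not transfer to verification.

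## 5. COMMUNICATION LOWER BOUND

We first show that, for Haar matrices, a short protocol is almost uncorrelated with $\phi$. We then choose a distribution for which this correlation controls the derivative of the acceptance probability with respect to $\phi$.

### 5.1. Minors of a product

**Lemma 5.1.** Let the two agents hold independent Haar matrices $U,V\in\mathbb U(d)$. Let $\mathcal P$ be the acceptance function of a protocol of cost $c$, and let $|f|,|f'|\le1$. For $1\le j\le d$,
$$\big\|\mathbb E[\mathcal P\,f(U)f'(V)\,\Lambda^j(VU)]\big\|_*\le\Big(\frac{C(j+c/j)}d\Big)^j.$$

*Proof.* 1) Let $\rho\ge2$ and $\|Z\|_F=1$. We first bound the moments of $F(G)=\mathrm{tr}(Z\Lambda^jG)$ for a standard complex Gaussian matrix $G$. View $Z$ as a unit tensor with $j$ row indices and $j$ column indices, antisymmetric in each group. Then $F(G)=\tilde F(G,\dots,G)$, where $\tilde F(G_1,\dots,G_j)$ contracts the $i$th pair of indices with $G_i$.

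Consider any such tensor $Z'$ with $i$ pairs of indices. Let $\mathcal LY$ be its contraction with a matrix $Y$ in the first pair. The result is again antisymmetric in each group, and $\|\mathcal L\|_F=\|Z'\|$. We claim that
$$\|\mathcal L\|\le\|Z'\|/\sqrt i.\tag{8}$$
After unitary changes of the two bases, $Y$ is diagonal. By Cauchy–Schwarz, $\|\mathcal LY\|^2\le\|Y\|_F^2w_1$. Here $w_l$ is the squared weight of the entries of $Z'$ whose first row index equals their $l$th column index. Antisymmetry gives $w_1=\dots=w_i$. It also makes these sets of nonzero entries disjoint, which proves (8).

Apply (4) and (8) successively to independent Gaussian matrices $G_1,\dots,G_j$. This gives
$$\|\tilde F(G_1,\dots,G_j)\|_{L^\rho}\le\prod_{i=1}^j\big(1+C\sqrt{\rho/i}\big)\le\frac{(\sqrt j+C\sqrt\rho)^j}{\sqrt{j!}}.$$
Put $G=j^{-1/2}\sum_iG_i$. The differences $G_i-j^{-1/2}G$ are independent of $G$, and their joint law is invariant under a common phase. Since $\tilde F$ is holomorphic, $\mathbb E[\tilde F\mid G]=j^{-j/2}F(G)$. Jensen's inequality yields $\|F(G)\|_{L^\rho}\le(C(j+\rho))^{j/2}$.

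2) In the polar decomposition $G=U|G|$, the factors are independent and $U$ is Haar. By Schur's lemma, $\mathbb E\Lambda^j|G|=\alpha I$ for a scalar $\alpha$. The arithmetic–geometric mean inequality and Jensen's inequality give
$$\alpha\ge\mathbb E|\det G|^{j/d}\ge\exp\Big(\frac j{2d}\mathbb E\log|\det G|^2\Big)\ge(d/5)^{j/2}.$$
In the last step, $|\det G|^2$ is a product of gamma variables of shapes $i=1,\dots,d$, whose logarithms have means at least $\log i-0.58$. Conditioning on $U$, we obtain
$$\|\mathrm{tr}(Z\Lambda^jU)\|_{L^\rho}\le\theta^{j/2},\qquad\theta=C(j+\rho)/d.$$

3) By Hölder's inequality, every event $\mathcal E$ determined by $U$ satisfies
$$\|\mathbb E[1_{\mathcal E}f(U)\Lambda^jU]\|_F\le\Pr(\mathcal E)^{1-1/\rho}\theta^{j/2}.$$
The same holds for $V$. Fix the random numbers of the protocol. On an accepting product set $\mathcal R$, the expectation in the lemma factors, so its trace norm is at most $\Pr(\mathcal R)^{1-1/\rho}\theta^j$. By concavity, the sum over $\mathcal R$ is at most $2^{c/\rho}\theta^j$. Choose $\rho=2+c/j$ and average over the random numbers. □

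**Remark 5.2.** Combining moment bounds with product sets is a familiar method (see [9, 11]), and (8) is a form of Yang's bound for fermionic pair states [24]. The factor $1/\sqrt i$ in (8) keeps Lemma 5.1 effective up to $c$ of order $dj$. The general degree-$j$ hypercontractive inequality is effective only up to order $d$.

### 5.2. The gain of a random cascade

From now on, $d$ is sufficiently large, $\delta>0$ is a sufficiently small absolute constant, and
$$40\log d\le r\le\frac d{7\log d},\qquad N=d-r,\qquad\tau=\frac dr,\qquad1600\log^2d\le\ell\le d,\qquad c\le\delta d\tau.\tag{9}$$

**Lemma 5.3.** Assume (9). Let all $U_i,V_i\in\mathbb U(d)$ be independent and Haar, with $r$ ports and $N$ states. For fixed unit vectors $u,v$ and every protocol of cost $c$,
$$|\mathbb E[\mathcal P\,v^*\mathbf Tu]|\le\eta:=2d^{-6}.$$

*Proof.* 1) *Splitting one gain.* Let $W=VU$ and let $Q$ be the projector onto the states. Regard $u,v$ as vectors in $\mathbb C^d$. Almost surely, no eigenvector of $W$ vanishes on the ports, so $D$ has spectral radius below one. Hence
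$$v^*T(W)u=\sum_{k\ge1}v^*W(QW)^{k-1}u.$$
The $k$th term is the $k$th Fourier coefficient of the bounded function $\vartheta\mapsto v^*T(e^{\mathrm i\vartheta}W)u$. Put
$$Y_s=Q+suv^*,\qquad\chi_\lambda=\frac{\partial}{\partial s}s_\lambda(Y_sW)\Big|_{s=0}.$$
Differentiating $\mathrm{tr}(Y_sW)^k$ in (3) shows that this term equals $k^{-1}\sum_{a+j=k}(-1)^{j-1}\chi_{[a,j]}$.

Let $\mathcal H$ consist of the hooks $[a,j]$ with $\tau/2<k=a+j\le\tau$ and $a\le k/\log d$. They satisfy $j-1\ge k/2$. Since $\chi_\lambda$ is linear in $uv^*$, the formula
$$v^*H(W)u=\sum_{[a,j]\in\mathcal H}\frac{(-1)^{j-1}}{a+j}\chi_{[a,j]}$$
defines an $r\times r$ matrix $H(W)$. Each $\chi_\lambda$ is a linear combination of entries of $\pi_\lambda(W)$. Thus $v^*Hu$ is an orthogonal projection of $v^*Tu$ in $L^2$.

2) *The size of $H$.* By (2),
$$\mathbb E|s_\lambda(Y_sW)|^2=s_\lambda(Q+|s|^2uu^*)/s_\lambda(I_d).$$
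Compare the coefficients of $s\bar s$. By the branching rule, $\mathbb E|\chi_\lambda|^2$ is the sum of $s_{\lambda'}(I_N)/s_\lambda(I_d)$ over all $\lambda'$ obtained by deleting one box. For $[a,j]\in\mathcal H$, formula (1) gives
$$\mathbb E|\chi_{[a,j]}|^2\ge\frac{s_{[a,j-1]}(I_N)}{s_{[a,j]}(I_d)}=\frac{k(j-1)}{(k-1)(d+1-j)}\prod_{t=2-j}^a\frac{N+t}{d+t}\ge\frac k{2d}\Big(1-\frac2\tau\Big)^\tau\ge\frac k{32d}.$$
There are at least $\tau/4$ values of $k$, each with at least $k/\log d$ hooks. Hence $\mathbb E|v^*Hu|^2\ge\gamma/r$, where $\gamma=1/(128\log d)$. Summing over an orthonormal basis of vectors $v$ gives
$$\mathbb E\|(T-H)u\|^2\le1-\gamma.\tag{10}$$

3) *Correlation with $H$.* For $|s|=1$, the matrix $Y_s$ is a contraction. Expand $s_{[a,j]}(Y_sVU)$ by (3). The factor $h_{a-t}(Y_sVU)$ is a polynomial in the entries of $U,V$. Its coefficients have absolute sum at most $d^{3a}\le e^{3k}$, and each monomial has the form $f(U)f'(V)$ with $|f|,|f'|\le1$.

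The other factor is $\mathrm{tr}(\Lambda^{j'}Y_s\,\Lambda^{j'}(VU))$, where $\tau/4\le k/2\le j'\le\tau$. By (9), the base of the power in Lemma 5.1 is at most $C(1/r+4\delta)\le e^{-20}$. Therefore
$$|\mathbb E[\mathcal P\,s_{[a,j]}(Y_sW)]|\le ke^{3k}e^{-10k}.$$
Cauchy's estimate gives the same bound for $\chi_{[a,j]}$. Since $|\mathcal H|\le\tau^2$,
$$|\mathbb E[\mathcal P\,v^*Hu]|\le\tau^2e^{-7\tau/2}\le e^{-\tau}.\tag{11}$$

4) *The cascade.* Write $T_i=T(W_i)$, $H_i=H(W_i)$ and $L_i=T_i-H_i$. Then
$$\mathbf T=L_\ell\cdots L_1+\sum_{i=1}^\ell T_\ell\cdots T_{i+1}H_iL_{i-1}\cdots L_1.$$
Independence and (10) give $\mathbb E\|L_i\cdots L_1u\|^2\le(1-\gamma)^i$. In the $i$th summand, condition on all stages except the $i$th. What remains is a protocol of cost $c$ for $(U_i,V_i)$, so (11) applies. Consequently,
$$|\mathbb E[\mathcal P\,v^*\mathbf Tu]|\le(1-\gamma)^{\ell/2}+\ell e^{-\tau}\le2d^{-6}.\qquad\square$$

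### 5.3. The input distribution

We now add one port, so that $W\in\mathbb U(d+1)$ has $r+1$ ports and $N$ states. Let $\mu$ be the probability measure whose Haar density is proportional to
$$J(W)=|\det(I-D)|^{-2}.$$
A *random stage* is a pair $(U,V)$, where $U$ is Haar, $W\sim\mu$ is independent of $U$, and $V=WU^*$.

**Lemma 5.4.** Assume (9), and let $K=2\lceil20\tau\log d\rceil$. Then $\mu$ is well defined, and $W\sim\mu$ is $K$-regular with probability at least $1-2d^{-2}$.

*Proof.* All expectations in this proof are Haar. Treat the last coordinate of a Haar matrix in $\mathbb U(s)$ as a single state. Left multiplication by $\mathbb U(s-1)$ rotates the gain and fixes the last diagonal entry. The gain is therefore Haar and independent of that entry.

Eliminate the states one at a time. Schur's determinant formula gives, as in [4],
$$\det(I-D)=\prod_{s=r+2}^{d+1}(1-\zeta_s)$$
with independent factors. Power series expansion and Gauss's summation formula give $\mathbb E|1-\zeta_s|^{-2}\ge1$ and
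$$\mathbb E|1-\zeta_s|^{-4}=\sum_{t\ge0}\frac{(t+1)^2\,t!\,(s-1)!}{(s+t-1)!}=\frac{(s-1)(s-2)}{(s-3)(s-4)}.$$
Thus $\mathbb EJ\ge1$ and $\mathbb EJ^2\le d^4$.

Let $k=K/2$, so that $k\le d$. Each entry of $D^k$ has the form $\sum_{|\lambda|=k}\mathrm{tr}(Z_\lambda\pi_\lambda(D))$, and $\pi_\lambda(D)$ is a principal block of $\pi_\lambda(W)$. Use (2) to compare its second moment with the one obtained when $D$ is replaced by a Haar matrix in $\mathbb U(N)$. By (1),
$$\mathbb E\|D^k\|_F^2\le N\max_{|\lambda|=k}\frac{s_\lambda(I_N)}{s_\lambda(I_{d+1})}\le N\Big(\frac{N+k}{d+k}\Big)^k\le Ne^{-k/(2\tau)}\le d^{-9}.$$
So the event $\|D^k\|>1/2$ has Haar probability at most $4d^{-9}$. By Cauchy–Schwarz, its $\mu$-probability is at most $2d^{-2}$. Outside this event,
$$\|(I-D)^{-1}\|=\|(I+D+\dots+D^{k-1})(I-D^k)^{-1}\|\le2k.\qquad\square$$

The weight $J$ is chosen so that revealing one steady state leaves independent Haar matrices. For each unit vector $\xi\in\mathbb C^{r+1}$, fix measurably an isometry $\iota_\xi:\mathbb C^r\to\xi^\perp$.

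**Lemma 5.5.** Fix a unit input $\xi$ for a random stage $(U,V)$. Let $\xi',\psi$ solve (5), and put $g=(\xi,\psi)$. Conditionally on $(\xi',\psi,Ug)$, there are independent Haar matrices $\tilde U,\tilde V\in\mathbb U(d)$ such that $U$ is a function of $\tilde U$, $V$ is a function of $\tilde V$, and
$$T(VU)\,\iota_\xi=\iota_{\xi'}\,T(\tilde V\tilde U).\tag{12}$$

*Proof.* 1) Fix any $\psi$ and any unit vector $\xi'$. Put $g'=(\xi',\psi)$ and $\mathcal W=\{W:Wg=g'\}$. Choose an isometry $E$ from $\mathbb C^N$ onto $(\mathbb C\xi\oplus\mathbb C^N)\cap g^\perp$. Let $E'$ be $E$ followed by the map $(\alpha\xi,w)\mapsto(\alpha\xi',w)$.

Then $O=[\iota_\xi,E]$ and $O'=[\iota_{\xi'},E']$ map $\mathbb C^d$ isometrically onto $g^\perp$ and $g'^\perp$. The bijection $W\mapsto\tilde W=O'^*WO$ takes the uniform law on $\mathcal W$ to the Haar law on $\mathbb U(d)$.

Suppose that $Dw=w\ne0$. Then $W(0,w)=(0,w)$. Write $(0,w)=\alpha g+E\tilde w$, where necessarily $\tilde w\ne0$. It follows that $\tilde W(0,\tilde w)=(0,\tilde w)$. A Haar matrix has eigenvalue one with probability zero, so $I-D$ is invertible almost everywhere on $\mathcal W$.

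Next, suppose that $\tilde W(\tilde\xi,\tilde\psi)=(\tilde\xi',\tilde\psi)$ and $E\tilde\psi=(\alpha\xi,w)$. Then
$$W(\iota_\xi\tilde\xi+\alpha\xi,\ w)=(\iota_{\xi'}\tilde\xi'+\alpha\xi',\ w).$$
Since $T(W)\xi=\xi'$, this gives $T(W)\iota_\xi=\iota_{\xi'}T(\tilde W)$.

2) We show that $W\sim\mu$ is uniform on $\mathcal W$ given $(\xi',\psi)$, by a Kac–Rice computation [3]. Let $F(W,\psi)$ be continuous, with compact support in $\{\det(I-D)\ne0\}\times\mathbb C^N$. Let $\Delta_t$ be the uniform density on the ball of radius $t$ in $\mathbb C^N$. We evaluate
$$\lim_{t\to0}\ \mathbb E_{\rm Haar}\int F(W,\psi)\,\Delta_t(W_{21}\xi+D\psi-\psi)\,d\psi$$
in two ways. Integrating over $\psi$ first gives $\mathbb E_{\rm Haar}[J(W)F(W,\psi(W))]$, where $\psi(W)$ is the steady state.

For fixed $\psi$, on the other hand, $Wg$ is uniform on a sphere. Its state part has a bounded continuous density, with value $f(\psi)$ at $\psi$. Given the state part, its port part is uniform on a sphere. Given both parts, $W$ is uniform subject to the value of $Wg$. The limit therefore also equals
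$$\int f(\psi)\,\mathbb E_{\xi'}\,\mathbb E_{W\in\mathcal W}F(W,\psi)\,d\psi,$$
where $\xi'$ is a uniform unit vector. The excluded singular set is null for both measures by step 1), so the two measures coincide.

3) The matrix $U$ is independent of $W$. Given also $Ug=g''$, the matrices $U$ and $V=WU^*$ are thus independent and uniform subject to $Ug=g''$ and $Vg''=g'$. Choose an isometry $O''$ from $\mathbb C^d$ onto $g''^\perp$. Then $\tilde U=O''^*UO$ and $\tilde V=O'^*VO''$ have the stated properties. □

For $|\phi|<1$, define an input distribution $\nu_\phi$ for the cascade problem. Draw $\ell$ independent random stages and a uniform unit vector $u$. Then draw a uniform unit vector $v$ subject to $v^*\mathbf Tu=\phi$. Let $p(\phi)$ be the acceptance probability under $\nu_\phi$.

**Lemma 5.6.** Assume (9). Every protocol of cost $c$ satisfies
$$\big|p(0)-\mathbb E\,p\big(\tfrac14+\tfrac18\zeta_{r+1}\big)\big|\le1/d.$$

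*Proof.* 1) We first prove that
$$|\mathbb E[\zeta_r\,p(a+s\zeta_r)]|\le\eta\qquad\text{for }|a|\le\tfrac12,\quad0<s\le\tfrac14.\tag{13}$$
By the intermediate value theorem, there are $t\in[0,1/2]$ and $w\in\mathbb C$ with $w\sqrt{1-t^2}=a$ and $t\sqrt{1-|w|^2}=s$.

Draw the stages and a uniform unit vector $\xi_0$, and put $\xi_i=T(W_i)\xi_{i-1}$. Draw independent uniform unit vectors $\tilde u,\tilde v\in\mathbb C^r$, and set
$$u=\sqrt{1-t^2}\,\xi_0+t\,\iota_{\xi_0}\tilde u,\qquad v=\bar w\,\xi_\ell+\sqrt{1-|w|^2}\,\iota_{\xi_\ell}\tilde v.$$
Then $v^*\mathbf Tu=a+s\zeta$, where $\zeta=(\iota_{\xi_\ell}\tilde v)^*\mathbf T\iota_{\xi_0}\tilde u$.

Given the stages and $\xi_0$, the vectors $\iota_{\xi_0}\tilde u$ and $\mathbf T^*\iota_{\xi_\ell}\tilde v$ are independent and uniform in $\xi_0^\perp$. Hence $\zeta$ has the law of $\zeta_r$ and is independent of the stages. Given $\zeta$ and the stages, the law of $(u,\mathbf T^*v)$ is unitarily invariant. The input therefore has conditional law $\nu_{a+s\zeta}$, and the expectation in (13) equals $\mathbb E[\mathcal P\zeta]$.

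Now condition instead on $\tilde u,\tilde v$, all $\xi_i$, the corresponding steady states $\psi_i$, and all $U_i(\xi_{i-1},\psi_i)$. This fixes $u$ and $v$. Stage $i$ is independent of the earlier stages and affects the later revealed vectors only through $\xi_i$. By Lemma 5.5, we are left with a protocol on independent Haar matrices $\tilde U_i,\tilde V_i$. By (12),
$$\zeta=\tilde v^*T(\tilde V_\ell\tilde U_\ell)\cdots T(\tilde V_1\tilde U_1)\tilde u.$$
Lemma 5.3 now gives (13).

2) Put $p_s(a)=\mathbb E\,p(a+s\zeta_{r+1})$, and identify $\mathbb C$ with $\mathbb R^2$. Since $\nabla\varrho_{r+1}(z)=-2rz\varrho_r(z)$, inequality (13) says that $\|\nabla p_s(a)\|\le2r\eta/s$. In particular,
$$|p_{1/8}(1/4)-p_{1/8}(0)|\le4r\eta.\tag{14}$$
Let $\zeta',\zeta''$ be independent copies of $\zeta_{r+1}$. The number $\mathbb E\,p(s\zeta'+s\zeta''/2)$ equals both $\mathbb E\,p_s(s\zeta''/2)$ and $\mathbb E\,p_{s/2}(s\zeta')$. The gradient bound therefore gives
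$$|p_s(0)-p_{s/2}(0)|\le5r\eta.\tag{15}$$

3) To reach exact solvability, we need the crude estimate
$$|p(\phi)-p(0)|\le C2^cr|\phi|,\qquad|\phi|\le\tfrac12.\tag{16}$$
On $L^2$ of the unit sphere in $\mathbb C^{r+1}$, define the contraction
$$(\mathcal K_\phi f)(v)=\mathbb E[f(v')\mid v^*v'=\phi].$$
The product $\mathcal K_\phi^*\mathcal K_{\phi'}$ is the average of $\mathcal K_z$ over
$$z=\bar\phi\phi'+\sqrt{(1-|\phi|^2)(1-|\phi'|^2)}\,\zeta_r.$$
The density $\varrho_r$ is $Cr^2$-Lipschitz. The four laws of $z$ arising in $(\mathcal K_\phi-\mathcal K_0)^*(\mathcal K_\phi-\mathcal K_0)$ thus differ by at most $Cr^2|\phi|^2$ in total variation. Hence $\|\mathcal K_\phi-\mathcal K_0\|\le Cr|\phi|$.

Rotating the output ports leaves $D$ unchanged and so preserves $\mu$. We may therefore generate $\nu_\phi$ as follows. Draw the stages and $u$. Independently, draw a uniform pair of unit vectors with $v^*v'=\phi$. Replace $V_\ell$ by $(O\oplus I)V_\ell$, where $O\in\mathbb U(r+1)$ is uniform subject to $O\mathbf Tu=v'$.

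Fix the first draw and the random numbers of the protocol. The input of agent 1 then depends only on $v$, and that of agent 2 only on $v'$ and private randomness. Each product set of the protocol has probability $\langle f,\mathcal K_\phi f'\rangle$, where $0\le f,f'\le1$ do not depend on $\phi$. Summing over these sets proves (16).

4) Starting from $s=1/8$, apply (15) $\lceil c\rceil+d$ times, and then use (16). Together with (14), this bounds the difference in the lemma by
$$4r\eta+5r\eta(\lceil c\rceil+d)+Cr2^{-d}.$$
This is at most $1/d$, because $r\le d$ and $c\le d^2$. □

**Remark 5.7.** Integrating a first-order correlation bound along a family of restrictions is also the idea behind coin theorems (see [9]). Here Lemma 5.5 supplies the restrictions. Lossless systems built from Haar matrices are a standard model of chaotic scattering [10].

### 5.4. Main theorem

**Theorem 5.8.** For every $\varepsilon\in(0,1)$ there is a constant $C_\varepsilon$ with the following properties. Assume $m\ge C_\varepsilon$ and $\kappa\ge C_\varepsilon\log^4m$, and put
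$$\mathcal B=\frac{m\min\{\kappa,m\}}{C_\varepsilon\log^5m}.$$

1) Suppose that two agents have at least $m/2$ columns each. Every algorithm that is correct with probability at least $1/2+m^{-1/2}$ on all admissible inputs has budget at least $\mathcal B$. This holds even for one fixed public vector $b$.

2) In any network, suppose that a set of agents and its complement each hold at least $m/2$ columns. For every verification algorithm, the budgets of the links between them sum to at least $\mathcal B$.

3) If $q_i\ge m/2$ for all $i$, then on every connected graph the smallest possible sum of all link budgets lies between $n\mathcal B/2$ and $C_\varepsilon nm\min\{\kappa,m\}\log(nm\kappa)$.

*Proof.* 1) Let $C'$ be a large constant depending on $\varepsilon$, and choose
$$\ell=\lceil1600\log^2m\rceil,\qquad d=\Big\lfloor\frac m{4\ell}\Big\rfloor-2,\qquad\tau_0=\frac{\min\{\kappa,m\}}{C'\log^3m},\qquad r=\lceil d/\tau_0\rceil.$$
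Large $C'$ ensures that $r\ge40\log d$ and $\tau_0/2\le\tau\le\tau_0$. The hypotheses on $m$ and $\kappa$ then give $\tau\ge7\log d$. Thus (9) holds for every $c\le\delta d\tau$.

Apply Lemma 3.2 with $r'=r+1$ and with $K$ from Lemma 5.4. We have $m'\le m$, and we pad with zero rows and columns. Since $K\ell\le C\tau_0\log^3m$, large $C'$ also makes the condition number at most $\kappa$ whenever all stages are $K$-regular. Under every $\nu_\phi$, regularity fails with probability at most $2\ell d^{-2}$.

By Lemma 3.2, an algorithm with the stated success probability satisfies
$$p(0)-p(\phi)\ge2m^{-1/2}-4\ell d^{-2}>1/d\qquad\text{for }\tfrac18\le|\phi|<1.$$
Since $|\frac14+\frac18\zeta_{r+1}|\ge\frac18$, this contradicts Lemma 5.6 unless the cost exceeds $\delta d\tau$. That number is at least $\mathcal B+1$ when $C_\varepsilon$ is large. The extra bit accounts for the verdict.

2) Distribute the columns of $A_1$ on one side of the cut and those of $A_2$ on the other. Two agents can simulate the two sides by exchanging only the bits that cross the cut. Part 1) applies.

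3) Apply part 2) to each single agent and sum over the agents. Every link is counted twice. The upper bound is Theorem 4.1. □

**Remark 5.9.** If $b$ is public and the two agents may send quantum messages, standard singular value estimation decides the problem with $O(\kappa\log m)$ qubits for fixed $\varepsilon$ (compare [15]). Methods that also bound quantum communication, such as the one in [19], therefore cannot yield Theorem 5.8. Our proof uses the classical partition into product sets, in step 3) of Lemma 5.1.

## 6. EXAMPLES

We give two applications under the hypotheses of Theorem 5.8.

(i) *One column per agent.* Let $n=3m$ agents form a path, each holding one column. Every link in the middle third has at least $m/2$ columns on either side. By Theorems 4.1 and 5.8, the optimal sum of the link budgets is $m^2\min\{\kappa,m\}$, up to logarithmic factors.

(ii) *Columns read in sequence.* Suppose that a processor makes $P$ passes over the columns of $A$ and keeps at most $S$ bits between consecutive columns. Two agents can simulate it with $O(PS)$ bits, so verification requires $PS=\Omega(\mathcal B)$. With memory for polylogarithmically many vectors of polylogarithmic precision, it needs $\min\{\kappa,m\}$ passes, up to logarithmic factors.

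In both cases, the lower bound also applies to estimating the least squares residual within any fixed additive error below $1/2$. To see this, choose $\varepsilon$ greater than twice that error.

## 7. CONCLUSIONS

This paper studied solvability verification for column-partitioned linear equations with a fixed residual gap. For large $m$ and $\kappa\ge C_\varepsilon\log^4m$, a cut with at least $m/2$ columns on each side must carry $m\min\{\kappa,m\}$ bits, up to logarithmic factors. Chebyshev iteration or the exchange of Gram matrices attains this order on each tree link. For fixed $\kappa$, verification is polynomially cheaper than solving. We have not determined the exact logarithmic factors, the cost below the stated threshold for $\kappa$, or the optimal dependence on a vanishing gap.
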